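# On the Price of Exact Conservation in the Auction of Ideas

Claude

*Autonomous unpublished manuscript*

## Abstract

Karpowicz (2025) models language-model inference as an auction among $n$ knowledge sources. He proves that truthfulness, conservation, participation and optimality are incompatible when all $n$ sources interact at once. We determine how far this hypothesis can be weakened.

Suppose each source knows at most one unit of facts and at most $d<n$ sources interact at once. The transfers can then be balanced, but balancing them can be very expensive. We find the worst-case size of the smallest balancing transfers, within a factor $O(n)$, for every $d$. It is bounded exactly when $d=O(\sqrt n)$, is $\exp((1+o(1))d^2/2n)$ when $\sqrt n\ll d\ll n$, and is $2^{n-O(\log n)}$ when $d=n-1$. Consequently, in a knowledge space of mass $n$, the impossibility persists down to interaction order $\sqrt{2n\ln n}+O(\sqrt n)$, and no further. The lower bounds hold even when no two sources share a fact.

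## 1 Introduction

A language model builds its answer from many partial contributions. Karpowicz (2025) treats the contributors as bidders and asks for a mechanism that is truthful, conserves its budget, keeps every relevant source willing to take part, and returns the best response. His theorem on contested private knowledge excludes such a mechanism whenever a certain function $\Omega$ of the $n$ reports has a nonzero $n$-fold mixed difference.

That paper presents the uncontested case as the escape, and it makes two observations that it does not pursue. First, its proof never uses participation. Second, the proposed currency of the auction, attention mass, is bounded, while Groves transfers need not be. Both observations lead to one question: *when the budget can be balanced, how large must the balancing transfers be?*

#### Terminology Note

A function of $n$ variables has *order at most $d$* if it is a sum of functions that each depend on at most $d$ of the variables. By Möbius inversion, this is equivalent to the vanishing of every mixed difference in $d+1$ distinct variables. Knowledge is therefore *uncontested* exactly when $\Omega$ has order at most $n-1$. We write $[n]=\{1,\dots,n\}$. All implied constants are absolute.

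### 1.1 An Example

Let each of $n$ sources be in a state $x_i\in[n-1]$. Put $z=\sqrt2$ and
$$F(x)=-\sum_{S\subseteq[n]}z^{|S|}(1-z)^{n-|S|}\,\mathbf 1[\text{the states }x_i,\ i\in S,\text{ are distinct}].$$

**It is uncontested.** The term $S=[n]$ vanishes by the pigeonhole principle, so $F$ has order at most $n-1$.

**It is bounded.** The sum factors over states. A state occupied by $k\ge1$ sources contributes $(1-z)^{k-1}(1+(k-1)z)$. Since $z-1=1/(1+z)$, Bernoulli's inequality gives $|F|\le1$.

**It is expensive to share out.** Suppose $F=\sum_i f_i(x_{-i})$. Average each $f_i$ over the assignments of distinct states to the other $n-1$ sources, and add the averages. By Lemma 2 below, the total does not depend on how $F$ is split into terms. The displayed formula shows that it equals $2^{n/2}-1$. Hence some $f_i$ is exponentially large.

Proposition 8 turns this function into an inference problem in which exact balance forces a charge of order $2^{n/2}$. The true worst case is about the square of that, and reaching it takes a different construction.

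### 1.2 The Main Result

Let
$$I(u)=\tfrac12\big[(1+u)\ln(1+u)+(1-u)\ln(1-u)\big].$$
On $[0,1]$ we have $u^2/2\le I(u)\le u^2/2+u^4$, and $I(1)=\ln2$.

**Theorem (stated informally).** *At interaction order $d<n$, transfers of size about $e^{nI(d/n)}$ always suffice for truthful, optimal and exactly balanced aggregation. In the worst case they are necessary. The four properties stop being jointly attainable when this quantity passes the most that a response can be worth to a source.*

### 1.3 Paper Organization

Sections 2 and 3 describe earlier work and our contributions. Section 4 fixes the model and prepares two tools. Section 5 states and proves the theorems. Section 6 discusses consequences and limits, and Section 7 concludes.

## 2 Related Work

### 2.1 Exact and Approximate Budget Balance

On smoothly connected domains, truthful and optimal mechanisms are Groves mechanisms (Groves, 1973; Green and Laffont, 1977; Holmström, 1979). The mixed-difference criterion for balancing them goes back to Laffont and Maskin (1980) and Walker (1980). Groves and Loeb (1975) balanced the quadratic case, and Liu and Tian (1999) characterized further families. These results, like Karpowicz's, concern whether balancing transfers exist.

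Quantitative work has concentrated on problems where they do not exist. Bailey (1997), Cavallo (2006), Guo and Conitzer (2009) and Moulin (2009) reduce the surplus by rebates. Nath and Sandholm (2016) give up some efficiency. Guo (2026) shows that the welfare fraction lost in the public project problem can tend to zero. Le, Hämäläinen and Barilla (2026) study deficit guarantees under participation constraints. We know of no earlier result that determines how large the transfers must be when exact balance is possible.

### 2.2 Consistent Marginals and Acyclic Covers

Vorob'ev (1962) linked the extension of consistent marginals to acyclicity. Gladkov, Kolesnikov and Zimin (2020) study functions of bounded order and prove that consistent marginals have a signed extension. Lemma 2 is a special case of that fact. The local laws in Section 1.1 are the standard ones for the pigeonhole principle in the Sherali–Adams system (Dantchev, Martin and Rhodes, 2009).

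Otto (2012) constructed locally acyclic finite covers. Our lift in Lemma 6, and its iteration, are the cycle-unwinding method of Hubička, Konečný and Nešetřil (2019, Sections 8–9). We carry probability laws through the lift and average clique counts over its levels.

### 2.3 Polynomials on Equally Spaced Points

The reduction to one variable is the symmetrization of Minsky and Papert (1969). The growth of polynomials bounded on a grid is classical (Coppersmith and Rivlin, 1992; Rakhmanov, 2007). So is the use of peaked polynomials of degree about $\sqrt n$ (Borwein, Erdélyi and Kós, 1999). We claim no novelty for Lemma 1, and prove it to obtain the error term we need.

## 3 Main Contributions

**The price of conservation.** We determine the exponential growth rate of the smallest balancing transfers at every interaction order (Theorem 3).

**A sharp impossibility threshold.** We lower the order at which the four properties can conflict from $n$ to $\sqrt{2n\ln n}+O(\sqrt n)$, and give a mechanism with all four below that order (Theorem 4).

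**Optimality of symmetrization.** We show that the one-variable bound for decomposing a bounded function is tight within a factor $2n$ (Lemma 5 and Proposition 7). This statement does not involve mechanisms.

## 4 Theoretical Framework

### 4.1 The Auction and Its Four Properties

We use the model and valuations of Karpowicz (2025), with $n\ge3$. An *inference problem* consists of:

- a Polish space $\mathcal K$ of facts, with a Borel measure $\nu$ of finite mass $M$;
- a set $T\subseteq\mathcal K$ of true facts;
- type spaces $\Theta_i$, where a source of type $\theta_i$ knows the facts $K(\theta_i)$;
- a set $\mathcal R$ of feasible responses, where response $r$ asserts the facts $K(r)$.

The valuations and the hallucination cost are
$$v_i(r,\theta_i)=M-\nu\big(K(\theta_i)\cap(K(r)\triangle T)\big),\qquad v_0(r)=\nu(K(r)\triangle T).$$
We fix the unit by requiring $\nu(K(\theta_i))\le1$. Thus $M-1\le v_i\le M$.

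The welfare is $W(r,\theta)=\sum_{i=1}^n v_i(r,\theta_i)-v_0(r)$. A maximizer $g(\theta)$ is fixed as part of the problem; in our lower bounds it is unique. Put
$$G(\theta)=W(g(\theta),\theta),\qquad \Omega(\theta)=(n-1)G(\theta)-v_0(g(\theta)).$$
The *order of the problem* is the order of $\Omega$.

A mechanism chooses a response and charges each source $p_i(\theta)$. The utility of source $i$ is $v_i-p_i$. The four properties are:

1. **Truthfulness.** Reporting one's type is a dominant strategy.
2. **Conservation.** $\sum_i p_i(\theta)=0$ for all $\theta$.
3. **Participation.** A truthful source with relevant knowledge never has negative utility.
4. **Optimality.** The chosen response maximizes $W(\cdot,\theta)$.

Composing an indirect mechanism with its truthful strategies preserves these properties, so we consider only direct mechanisms.

**Definition (Price of Conservation).** For a given problem, take the infimum of $\sup_{i,\theta}|p_i(\theta)|$ over truthful, conserving and optimal mechanisms. Let $B(n,d)$ be the supremum of this quantity over problems with $n$ sources and order at most $d$.

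### 4.2 The Extrapolation Constant

For $0\le d\le n-1$, define
$$\Lambda(n,d)=\max\{P(n):\ \deg P\le d,\ \ |P(k)|\le1\text{ for }k=0,\dots,n-1\}.$$
Clearly $\Lambda(n,d)\ge1$. Expanding the vanishing $n$-th difference of $P$ gives $\Lambda(n,n-1)=2^n-1$. With $s=\lceil\sqrt n\rceil$, also define
$$\lambda(n,d)=\max\Big\{1,\ \frac{\Lambda(n,d)}{2n},\ \frac{\Lambda(n,d-2s)}5\Big\},$$
omitting the last entry when $d<2s$.

Let $\mathsf T_s$ be the Chebyshev polynomial of degree $s$, and put
$$Q(k)=\frac n{2s^2}\cdot\frac{1-\mathsf T_s(2k/n-1)}{n-k}.$$
This is a polynomial of degree $s-1$. Since $\mathsf T_s'(1)=s^2$ and $|\mathsf T_s|\le1$ on $[-1,1]$,
$$Q(n)=1,\qquad 0\le Q(k)\le\frac1{n-k}\quad(0\le k<n).\tag{1}$$

**Lemma 1 (Growth).** *Both $\ln\Lambda(n,d)$ and $\ln\lambda(n,d)$ equal*
$$nI(d/n)+O\big(1+\min\{d/\sqrt n,\ \ln n\}\big).\tag{2}$$

*Proof.* We may assume $n\ge25$. The discrete Chebyshev polynomials
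$$t_k(x)=k!\,\Delta^k\Big[\binom xk\binom{x-n}k\Big],\qquad 0\le k<n,$$
are orthogonal on $\{0,\dots,n-1\}$, with squared norms $\frac{(n+k)!}{(2k+1)(n-k-1)!}$ (Szegő, 1975, Section 2.8). At $x=n$ only one term of the forward difference survives, so $t_k(n)=(n+k)!/n!$.

Hence the maximum of $P(n)^2$, subject to $\deg P\le d$ and $\sum_{k<n}P(k)^2\le1$, is the telescoping sum
$$\sum_{k=0}^d(2k+1)\frac{(n+k)!\,(n-k-1)!}{n!^2}=\rho_d-1,\qquad \rho_d=\frac{(n+d+1)!\,(n-d-1)!}{n!^2}.\tag{3}$$

Put $\ell(u)=\ln\frac{n+u}{n-u}$ and $\phi(d)=nI(d/n)=\frac12\int_0^d\ell$. We have $\ln\rho_d=\ln\frac{n+d+1}n+\sum_{k=1}^d\ell(k)$, and $\ell$ is increasing. Therefore
$$2\phi(d)\le\ln\rho_d\le2\phi(d)+\ell(d)+\ln2.$$
Comparing the maximum norm with the Euclidean norm in (3) gives
$$\rho_d/2\le\max\{1,\rho_d-1\}\le\Lambda(n,d)^2\le n\rho_d.$$
Thus $\phi(d)-1\le\ln\Lambda(n,d)\le\phi(d)+\ln2n$. Since $\Lambda/(2n)\le\lambda\le\Lambda$, both errors are $O(\ln n)$.

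It remains to show that the errors are $O(1+d/\sqrt n)$ when $d\le n/2$. Here $d+s\le3n/4$, and $\ell(u)\le8u/n$ on $[0,3n/4]$. Let $P$ attain $\Lambda(n,d)$. Applying (3) to $PQ$ and using (1) gives $\Lambda(n,d)^2\le(\pi^2/6)\rho_{d+s}$. So
$$\ln\Lambda(n,d)\le\phi(d+s)+O(1)\le\phi(d)+O(1+d/\sqrt n).$$
If $d\ge2s$, then $\ln\lambda(n,d)\ge\phi(d-2s)-O(1)\ge\phi(d)-O(1+d/\sqrt n)$. If $d<2s$, then $\phi(d)=O(1)$ and $\lambda\ge1$. ∎

### 4.3 Local Expectations

Let $X=X_1\times\dots\times X_n$ be finite. A *consistent family* assigns to each proper subset $S\subsetneq[n]$ a probability law $\mu_S$ on $\prod_{i\in S}X_i$, such that $\mu_U$ is the marginal of $\mu_S$ whenever $U\subseteq S$. The *local expectation* of $F=\sum_{S\subsetneq[n]}f_S(x_S)$ is
$$\tilde{\mathbb E}F=\sum_S\int f_S\,d\mu_S.$$

**Lemma 2 (Signed Extension).** *There is a signed measure $\mu$ on $X$, of total variation at most $2^n-1$, whose proper marginals are the $\mu_S$. In particular, $\tilde{\mathbb E}F=\int F\,d\mu$ does not depend on how $F$ is written.*

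*Proof.* Fix $y\in X$ and put
$$\mu=\sum_{S\subsetneq[n]}(-1)^{n-|S|+1}\mu_S\otimes\delta_{y_{-S}}.$$
When coordinate $i$ is summed out, the terms for $S$ and $S\cup\{i\}$ cancel. Only $\mu_{[n]\setminus\{i\}}$ has no partner. ∎

## 5 The Price of Conservation

**Theorem 3 (Size of Balancing Transfers).** *Let $n\ge3$ and $0\le d\le n-1$.*

*(i) Every problem of order at most $d$ has a truthful, conserving and optimal mechanism with $|p_i|\le5\Lambda(n,d)$.*

*(ii) For every $M\ge n$, there is a problem of mass $M$ and order at most $d$ in which every such mechanism charges some source at least $\lambda(n,d)/102-1$ at some profile. In this problem, every source is always relevant and no two sources ever share a fact.*

*Consequently,*
$$\frac{\Lambda(n,d)}{204\,n}\le1+B(n,d)\le6\Lambda(n,d),$$
*and $\ln(1+B(n,d))$ is given by (2).*

**Theorem 4 (Sharp Impossibility Threshold).** *There is an absolute constant $C$ such that the following holds for $n\ge3$, $0\le d\le n-1$ and $n\le M\le e^{\sqrt n}$.*

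*(i) If $d\le\sqrt{2n\ln M}-C\sqrt n$, then every problem of mass $M$ and order at most $d$ has a mechanism with all four properties.*

*(ii) If $d\ge\sqrt{2n\ln M}+C\sqrt n$, then some problem of mass $M$ and order at most $d$ has no such mechanism, although its knowledge is uncontested and its sources share no facts.*

### 5.1 Proof I: Balancing with Small Transfers

**Lemma 5 (Decomposition).** *Let $F$ be a bounded function of order at most $d\le n-1$ on any product of $n$ sets. Then $F=\sum_i f_i(x_{-i})$ with $\|f_i\|_\infty\le\Lambda(n,d)\|F\|_\infty/n$.*

*Proof.* By the Hahn–Banach theorem, there are numbers $c_0,\dots,c_{n-1}$ with $\sum_k|c_k|=\Lambda(n,d)$ such that $P(n)=\sum_kc_kP(k)$ whenever $\deg P\le d$.

Fix a point $y$. Let $A_k(x)$ be the mean of $F(x_S,y_{-S})$ over a uniformly random $k$-subset $S$ of $[n]$. For $V\subseteq U\subseteq[n]$, in falling factorials,
$$\Pr(S\cap U=V)=\frac{(k)_{|V|}\,(n-k)_{|U|-|V|}}{(n)_{|U|}}.$$
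This is a polynomial in $k$ of degree $|U|$. So $A_k(x)$ is a polynomial in $k$ of degree at most $d$, and $F=A_n=\sum_{k<n}c_kA_k$.

For $k<n$, let $A_k^{(i)}$ be the same mean over $k$-subsets that avoid $i$. It does not depend on $x_i$, and $A_k=\frac1n\sum_iA_k^{(i)}$. Take $f_i=\frac1n\sum_kc_kA_k^{(i)}$. ∎

*Proof of Theorem 3(i).* All valuations lie in $[M-1,M]$, so changing one type changes $G$ by at most $1$. For any two profiles, the inequality $W(g(\theta),\theta)\ge W(g(\theta'),\theta)$ gives $v_0(g(\theta))-v_0(g(\theta'))\le n$. Hence changing one type changes $\Omega$ by at most $2n$.

Fix a profile $y$ and put $\Omega_i(\theta_{-i})=\Omega(y_i,\theta_{-i})$. The function $\Omega-\frac1n\sum_i\Omega_i$ has order at most $d$ and absolute value at most $2n$. By Lemma 5 it equals $\sum_if_i(\theta_{-i})$, with $|f_i|\le2\Lambda(n,d)$.

Choose the response $g(\theta)$. Writing $v_j$ for $v_j(g(\theta),\theta_j)$, charge
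$$p_i=\frac{\Omega_i}n+f_i-(G-v_i).$$
This is a Groves mechanism, so it is truthful and optimal. It is conserving because $\sum_i(G-v_i)=\Omega$. Finally,
$$p_i=\frac{\Omega_i-\Omega}n+f_i+\Big(v_i-\frac1n\sum_{j=1}^nv_j\Big),$$
so $|p_i|\le2+2\Lambda(n,d)+1\le5\Lambda(n,d)$. ∎

### 5.2 Proof II: Bounded Functions with Large Local Expectation

We now show that Lemma 5 is nearly tight. Our test functions count cliques. Their local expectation treats every set as a clique, while their actual values come from chordal graphs, on which the count is small.

For a polynomial $P(k)=\sum_{j\le d}a_j\binom kj$ and a graph $H$ on $[n]$, put
$$\Phi_P(H)=\sum_{S\text{ a clique of }H}a_{|S|},$$
counting the empty clique. On the complete graph this equals $P(n)$.

A graph is *chordal* if it has no induced cycle of length at least four. The vertices of a chordal graph can be ordered so that the earlier neighbors of each vertex form a clique (Fulkerson and Gross, 1965).

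Let $H$ be chordal and not complete. Let $m_t$ be the number of earlier neighbors of the $t$-th vertex in such an order. Then $m_t\le t-1$. Also $m_n\le n-2$, since otherwise $H$ would be complete. The cliques whose last vertex is the $t$-th contribute
$$\sum_ja_{j+1}\binom{m_t}j=P(m_t+1)-P(m_t).$$
The empty clique contributes $P(0)=P(m_1)$. Therefore
$$\Phi_P(H)=\sum_{t=1}^nP(m_t+1)-\sum_{t=2}^nP(m_t).$$
All arguments on the right lie in $\{0,\dots,n-1\}$. Using $m_t\le t-1$ for the second line, we obtain
$$\begin{aligned}
|P(k)|\le1\ \text{ for }0\le k<n\quad&\Longrightarrow\quad|\Phi_P(H)|\le2n-1,\\
|P(k)|\le(n-k)^{-2}\ \text{ for }0\le k<n\quad&\Longrightarrow\quad|\Phi_P(H)|\le1+\pi^2/3<5.
\end{aligned}\tag{4}$$

A *clique system* is a finite $n$-partite graph, with parts $X_1,\dots,X_n$, together with a consistent family in which every $\mu_S$ is supported on cliques. For $x\in X$, let $H(x)$ be the graph on $[n]$ that joins $i$ and $j$ when $x_i$ and $x_j$ are adjacent.

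**Lemma 6 (Unwinding).** *For every clique system, there is another clique system, with maps $\pi_i:X_i'\to X_i$, such that:*

*(a) $\pi$ carries each $\mu_S'$ to $\mu_S$;*

*(b) $H(x')\subseteq H(\pi x')$ for all $x'\in X'$, and the inclusion is strict whenever $H(\pi x')$ is not chordal.*

*Proof.* Call a set of at least four vertices a *hole* if it meets each part at most once and induces a cycle. Mark one edge in each hole.

Let $X_i'$ consist of the pairs $(a,\chi)$, where $a\in X_i$ and $\chi$ assigns a bit to each hole containing $a$. Put $\pi_i(a,\chi)=a$. Join $(a,\chi)$ to $(b,\chi')$ when $a$ and $b$ are adjacent and, for every hole $Z$ containing both,
$$\chi(Z)+\chi'(Z)\equiv\mathbf 1[ab\text{ is the marked edge of }Z]\pmod 2.\tag{5}$$
The inclusion in (b) is immediate. If $H(\pi x')$ is not chordal, some coordinates of $\pi x'$ form a hole. If all its edges survived, summing (5) around it would give $0\equiv1$. So the inclusion is strict.

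To sample from $\mu_S'$, first draw $x_S$ from $\mu_S$. Since $x_S$ is a clique, it meets each hole in the empty set, one vertex, or one edge. Choose the bits independently for different holes. For one vertex, choose a uniform bit. For one edge, choose a uniform solution of (5).

The result is a clique, and (a) holds. In a uniform solution of (5), either bit alone is uniform. Deleting coordinate $i$ therefore leaves the law $\mu'_{S\setminus\{i\}}$, so the new family is consistent. ∎

**Proposition 7 (Large Local Expectation).** *For $0\le d\le n-1$, there are a finite product $X$ with all $|X_i|\ge2$, a consistent family, and a function $F$ of order at most $d$, such that $|F|\le1$ and $\tilde{\mathbb E}F=\lambda(n,d)$.*

*Proof.* Start with $n$ copies of $[n-1]$. Join vertices in different copies when their values differ, and let $\mu_S$ be uniform on assignments of distinct values. This is a clique system in which no $H(x)$ is complete.

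Apply Lemma 6 $N$ times, and let $X$ be the final product. For $x\in X$, let $H_t(x)$ be the graph of its projection to level $t$. Then
$$H_0(x)\supseteq H_1(x)\supseteq\dots\supseteq H_N(x),$$
and none of these graphs is complete. Each nonchordal $H_t(x)$ with $t<N$ loses an edge at the next level. So at most $\binom n2$ of the first $N$ graphs are nonchordal.

For $\deg P\le d$, define
$$F_P(x)=\frac1N\sum_{t=0}^{N-1}\Phi_P(H_t(x)).$$
The event that $S$ is a clique of $H_t(x)$ depends only on $x_S$. For $|S|\le d$, it has probability one under $\mu_S$. Hence $F_P$ has order at most $d$, and
$$\tilde{\mathbb E}F_P=\sum_{j\le d}a_j\binom nj=P(n).$$
The nonchordal levels contribute at most $\binom n2\max_H|\Phi_P(H)|/N$ to $|F_P(x)|$. This tends to zero uniformly in $x$ as $N\to\infty$.

If $P$ attains $\Lambda(n,d)$, then (4) gives $|F_P|\le2n$ for large $N$. If $d\ge2s$ and $P=P_0Q^2$, where $P_0$ attains $\Lambda(n,d-2s)$, then (1) and (4) give $|F_P|\le5$ for large $N$. Dividing by $2n$ or by $5$ gives two of the entries in the definition of $\lambda$. The function $F\equiv1$ gives the remaining one. ∎

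### 5.3 Proof III: Realization by Disjoint Knowledge

It remains to realize $F$ as the welfare of an inference problem. The type spaces must be connected, so that truthfulness determines the transfers. The construction must also lose only a constant factor, because losing a power of $n$ would move the threshold.

**Proposition 8 (Realization).** *Let $X$ be a finite product with all $|X_i|\ge2$, carrying a consistent family. Let $F:X\to[-1,1]$ have order at most $d\le n-1$, with $\tilde{\mathbb E}F\ge0$. For every $M\ge n$, there is a problem of mass $M$ and order at most $d$, whose sources are relevant and share no facts, with the following property. Every truthful and optimal mechanism satisfying $|\sum_ip_i|\le\eta$ has*
$$\sup_{i,\theta}p_i(\theta)\ \ge\ \frac{\tilde{\mathbb E}F}{102}-1-\frac{\eta\,2^n}n.$$

*Proof.* **Step 1: Types and responses.** Identify $X_i$ with $[q_i]$. Put $\Theta_i=[1,q_i]$ and $\mathcal R=\prod_i\Theta_i$. Embed $\Theta_i$ in the unit sphere of $\mathbb R^{q_i}$ by
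$$\psi(a+t)=\cos(\pi t/2)\,e_a+\sin(\pi t/2)\,e_{a+1},\qquad a\in[q_i-1],\quad 0\le t\le1.$$
Extend $F$ from the integer points by
$$F(\theta)=\sum_{x\in X}F(x)\prod_i\psi(\theta_i)_{x_i}^2.$$
This is an expectation under a product law, so the extension has order at most $d$ and satisfies $|F|\le1$.

Define $D_i(r)\in\mathbb R^{q_i}$ by
$$D_i(r)_a=\psi(r_i)_a\big(F(a,r_{-i})-F(r)\big).$$
This vector is orthogonal to $\psi(r_i)$. Its squared norm is the variance of a variable with values in $[-1,1]$, and so is at most $1$.

**Step 2: A Taylor bound independent of $n$.** Put $\tau(r,\theta)=\sum_i\big(1-\langle\psi(r_i),\psi(\theta_i)\rangle\big)$. We claim that
$$\Big|F(\theta)-F(r)-2\sum_i\langle D_i(r),\psi(\theta_i)\rangle\Big|\le9\,\tau(r,\theta).\tag{6}$$
Write $\psi(\theta_i)=\cos\alpha_i\,\psi(r_i)+\sin\alpha_i\,w_i$, where $w_i$ is a unit vector orthogonal to $\psi(r_i)$. Since $\psi$ has nonnegative coordinates, we may take $\alpha_i\in[0,\pi/2]$. Let $\sigma=\sum_i\alpha_i^2$, and put
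$$\Psi(t)=\bigotimes_i\big(\cos(t\alpha_i)\psi(r_i)+\sin(t\alpha_i)w_i\big),\qquad f(t)=\sum_xF(x)\Psi(t)_x^2.$$
Then $f(0)=F(r)$, $f(1)=F(\theta)$, and $f'(0)=2\sum_i\alpha_i\langle D_i(r),w_i\rangle$.

Each factor of $\Psi$ is a unit vector orthogonal to its derivative. Its second derivative is $-\alpha_i^2$ times the factor. The product rule therefore gives
$$\|\Psi'\|^2=\sigma,\qquad\|\Psi''\|^2=\sigma^2+4\sum_{i<j}\alpha_i^2\alpha_j^2\le3\sigma^2.$$
Hence $|f''|\le2\|\Psi'\|^2+2\|\Psi''\|\le2(1+\sqrt3)\sigma$.

Replacing $\alpha_i$ by $\sin\alpha_i$ in $f'(0)$ produces the linear term in (6). It changes the value by at most $\sum_i\alpha_i^3/3\le\pi\sigma/6$. Also $\sigma\le\pi^2\tau/4$, because $1-\cos\alpha\ge4\alpha^2/\pi^2$ on $[0,\pi/2]$. Taylor's theorem now gives (6), since $(1+\sqrt3+\pi/6)\pi^2/4<9$.

**Step 3: Knowledge sets.** Let $T$ be the disjoint union of the blocks $\mathcal K_i=\{\pm1\}^{q_i}\times[0,1]^2$, each with its uniform probability measure. Obtain $\mathcal K$ by adding a block of mass $M-n$, consisting of false facts that are never known or asserted. All facts in $T$ are relevant and available to the model.

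Put $b_i(r)=\psi(r_i)+D_i(r)/5$ and $\gamma=1/(135n)$. Define
$$K(\theta_i)=\big\{(\omega,\xi,\zeta)\in\mathcal K_i:\ \xi\le\tfrac12+\tfrac13\langle\omega,\psi(\theta_i)\rangle\big\},$$
$$K(r)\cap\mathcal K_i=\big\{(\omega,\xi,\zeta)\in\mathcal K_i:\ \zeta\le\tfrac12+\gamma F(r)+\tfrac13\langle\omega,b_i(r)\rangle\big\}.$$
The vectors $\psi(\theta_i)$ and $b_i(r)$ each have at most two nonzero coordinates and squared norm at most $26/25$. Their $\ell_1$ norms are thus below $1.45$, so both thresholds lie in $[0,1]$.

The sets $K(\theta_i)$ lie in different blocks and have measure $1/2$. The type spaces are intervals, $\mathcal R$ is compact, and the knowledge maps are $\nu$-continuous. Using $\mathbb E\,\omega_a=0$ and $\mathbb E\,\omega_a\omega_b=\mathbf 1[a=b]$, we find
$$v_i(r,\theta_i)=M-\tfrac14+\tfrac\gamma2F(r)+\tfrac19\langle b_i(r),\psi(\theta_i)\rangle,\qquad v_0(r)=\tfrac n2-n\gamma F(r).$$

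**Step 4: The optimal response.** Since $3n\gamma/2=1/90$,
$$W(r,\theta)=\text{const}+\frac1{90}\Big[F(r)+2\sum_i\langle D_i(r),\psi(\theta_i)\rangle-10\,\tau(r,\theta)\Big].$$
By (6),
$$\frac{\tau(r,\theta)}{90}\le W(\theta,\theta)-W(r,\theta)\le\frac{19\,\tau(r,\theta)}{90}.\tag{7}$$
The map $\psi$ is injective, so the unique optimal response is $g(\theta)=\theta$. Moreover,
$$G(\theta)-v_i(\theta,\theta_i)=\text{const}+\beta F(\theta),\qquad\beta=\frac1{90}-\frac1{270n}\ge\frac1{102}.\tag{8}$$
Summing over $i$ gives $\Omega=\text{const}+n\beta F$, which has order at most $d$.

**Step 5: The forced charge.** Take any truthful and optimal mechanism, and put $h_i=p_i+\beta F$. Let $\theta$ and $\theta'$ differ only in coordinate $i$. By (8), a source of type $\theta_i$ that reports $\theta_i'$ has utility $W(\theta',\theta)-h_i(\theta')$ plus a constant. Truthfulness and (7) give
$$h_i(\theta)-h_i(\theta')\le\tau(\theta',\theta)\le\frac{\pi^2}8|\theta_i-\theta_i'|^2.$$
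The same bound holds with the two profiles exchanged. So $h_i$ has zero derivative in $\theta_i$ and depends only on $\theta_{-i}$.

Now restrict the identity $\sum_ih_i=n\beta F+\sum_ip_i$ to $X$, and integrate it against the signed measure of Lemma 2:
$$\sum_i\int h_i\,d\mu_{[n]\setminus\{i\}}\ \ge\ n\beta\,\tilde{\mathbb E}F-\eta\,2^n.$$
Each integral on the left is taken against a probability law. Hence some $h_i$ takes a value of at least $\beta\tilde{\mathbb E}F-\eta2^n/n$. Since $p_i\ge h_i-1$, the claim follows. ∎

*Proof of Theorem 3(ii).* Combine Propositions 7 and 8 with $\eta=0$. The statements about $B(n,d)$ follow from the two parts of the theorem and Lemma 1. ∎

### 5.4 The Threshold

*Proof of Theorem 4.* Put $t=d/\sqrt n$ and $t_0=\sqrt{2\ln M}$.

(i) Suppose $t\le t_0-C$. Then $d^4/n^3\le t_0^4/n\le4$, so Lemma 1 gives $\ln\Lambda(n,d)\le t^2/2+O(1+t)$. On the other hand,
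$$\ln M\ge\tfrac12(t+C)^2=\tfrac12t^2+Ct+\tfrac12C^2.$$
For large $C$ it follows that $M\ge6\Lambda(n,d)$. In the mechanism of Theorem 3(i), every truthful source has utility at least $M-1-5\Lambda(n,d)\ge0$.

(ii) Suppose $t\ge t_0+C$. Lemma 1 gives $\ln\lambda(n,d)\ge t^2/2-O(1+t)$. Since $t\ge C$,
$$\ln M\le\tfrac12(t-C)^2\le\tfrac12t^2-\tfrac12Ct.$$
For large $C$ it follows that $\lambda(n,d)\ge204M$. In the problem of Theorem 3(ii), every truthful, conserving and optimal mechanism charges some source at least $2M-1$. That source values the response at most $M$, so participation fails. ∎

## 6 Discussion

### 6.1 Escaping Impossibility: Approximate Conservation

At the top order, allowing a small imbalance does not remove the exponential cost. Take $d=n-1$ and $\eta=1/500$ in Propositions 7 and 8. This gives an uncontested problem in which every truthful and optimal mechanism with $|\sum_ip_i|\le1/500$ charges some source at least $2^n/(400n)-2$. We do not claim similar robustness near the threshold of Theorem 4.

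### 6.2 Escaping Impossibility: Rescaling the Currency

Karpowicz suggests a fixed conversion factor between transfers and bounded attention mass. By Theorem 3, a factor independent of $n$ serves all problems of order at most $d$ exactly when $d=O(\sqrt n)$. This conclusion does not depend on the additive constant $M$ in the valuations. The logarithm in Theorem 4 does depend on it, since $M$ is the most that a source can pay.

### 6.3 The Signed Marginal Problem

Lemma 2 and Proposition 7 also determine, within a factor $2n$, the total variation needed to extend consistent $(n-1)$-dimensional marginals of $n$ finite variables. A signed extension of total variation at most $2^n-1$ always exists. For some consistent families, every signed extension has total variation at least $(2^n-1)/(2n)$.

### 6.4 Limits of the Results

These are worst-case statements about the auction model, and they make no claim about trained transformers. Contestation rules out the four properties for every problem that has it. Theorem 4(ii) rules them out for some problems of a given order.

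The sets $X_i$ in Proposition 7 have tower size. The example of Section 1.1 uses only $n-1$ states per source and still forces transfers of order $2^{n/2}$. We have not determined how many states the full rate requires, whether the remaining factor $n$ can be removed, or where the threshold lies when $M<n$.

## 7 Summary

Uncontested knowledge guarantees that balancing transfers exist, but their worst-case size is about $e^{nI(d/n)}$. Symmetrization gives the upper bound, and clique counts on unwound pigeonhole systems give the lower bound. Once the transfers exceed what a source can pay, participation fails. In a knowledge space of mass $n$, this first happens at interaction order $\sqrt{2n\ln n}+O(\sqrt n)$.
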